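\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{A Short Proof of the Tight Factor 2\\ for Container Delivery Scheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the container delivery scheduling problem, orders with due times must be shipped in as few containers as possible, subject to a bound on the total earliness and tardiness within each container.
Collins, Letsios and Mihaylov obtained a 2-approximation algorithm by computing delivery times with dynamic programming and then refining the resulting schedule.
We show that neither step is needed.
A short counting argument proves that their greedy algorithm, which fills containers in order of due times and delivers each at its median, uses at most $2\hat m-1$ containers, where $\hat m$ is the optimum.
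This algorithm takes $O(n\log n)$ time on $n$ orders, and its previous guarantee was an asymptotic ratio of $8/3$.
For every value of $\hat m$, we give an instance on which any solution that packs the orders in order of due times needs $2\hat m-1$ containers.
We deduce that $2\hat m-1$ is the exact worst case of both the greedy algorithm and the original 2-approximation algorithm.
\end{abstract}

\section{Introduction}

We study a supplier who ships customer orders to a distribution center, where each order is due at a given time.
Putting several orders in one container saves on transportation.
However, those orders then arrive together, so some of them wait in storage and others are late.
The \emph{container delivery scheduling problem} of Collins, Letsios and Mihaylov \cite{CLM} asks for the fewest shipments that keep this inventory cost within a budget for every container.

In precise terms, each order is an \emph{item} $i$ with a due time $d_i$, and each container is a \emph{bin}.
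A bin that carries a set $\mathcal S$ of items and arrives at time $\tau$ costs $\sum_{i\in\mathcal S}|d_i-\tau|$.
All items must be delivered in bins of cost at most $B$, and we write $\hat m$ for the least possible number of bins.
The main result of \cite{CLM}, Theorem~17 there, is that a polynomial-time method called the \emph{refined decoupling algorithm} uses at most $2\hat m$ bins, and that the factor 2 is asymptotically tight for this method.
Our aim is to reach this guarantee with less machinery.

\paragraph{Related Work}

The refined decoupling algorithm \cite{CLM} tries every number $k$ of delivery times, solves a constrained $k$-median problem by dynamic programming, and splits the overloaded clusters.
The same paper considers a much simpler greedy algorithm with median delivery times.
Through a case analysis on groups of four consecutive bins, it bounds the asymptotic ratio of that algorithm by $8/3$ \cite[Theorem~10]{CLM}, and it asks where between 2 and $8/3$ the true ratio lies.
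We know of no later analysis of either algorithm.

Container delivery scheduling is also a star cover problem on the line.
In general metrics, Arkin, Hassin and Levin \cite{AHL} approximate the minimum number of stars of bounded load within a constant factor, likewise by splitting the clusters of a $k$-median solution.
Gamlath and Grinberg \cite{GG} give bicriteria approximations when the centers must come from a separate set of facilities.
Ahmadian et al.\ \cite{ABF} give an approximation scheme on the line for the opposite objective, where the number of stars is given and the largest load is minimized.

Finally, greedy batching of points on a line is used to build $k$-median coresets by Har-Peled and Kushal \cite{HK}; see also \cite{BJKW}.
We borrow the pattern of their count: set aside the few batches that straddle optimal clusters, and charge the rest to the optimal cost.
Constant factors do not matter for coresets.
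To obtain the factor 2, we must avoid charging twice the item that overflows one bin and starts the next.

\paragraph{Contributions and Paper Organization}

Our main contribution is a direct proof that the greedy algorithm uses at most $2\hat m-1$ bins (Theorem~\ref{Thm:Greedy}).
This yields a polynomial-time 2-approximation with no enumeration of $k$, no dynamic program and no refinement, and it answers the question above.
The idea is to label each item with the nearest delivery time of an optimal solution.
Every greedy bin but the last is then paid for either by a change of label or by more than $B$ units of the optimal inventory cost, and each kind of payment is available at most $\hat m-1$ times.

Section~\ref{Sec:Prelim} fixes notation and records some elementary facts.
Section~\ref{Sec:Greedy} proves the upper bound and gives a matching lower bound for all sequential solutions, that is, solutions that pack the items in order of due times.
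Section~\ref{Sec:Decoupling} recovers the theorem of \cite{CLM} for the refined decoupling algorithm itself, and shows that this algorithm never uses fewer bins than the greedy one.
Section~\ref{Sec:Conclusion} concludes.
No proof depends on a cited result.

\section{Preliminaries}
\label{Sec:Prelim}

An instance has items $\mathcal I=\{1,\ldots,n\}$, where $n\geq1$, positive integer due times $d_1\leq\ldots\leq d_n$, and a bound $B\geq0$.
Write $\delta_i(\tau)=|d_i-\tau|$ and $\Delta(\mathcal S)=\min_\tau\sum_{i\in\mathcal S}\delta_i(\tau)$.
A set $\mathcal S\subseteq\mathcal I$ \emph{fits} if $\Delta(\mathcal S)\leq B$, and a \emph{solution} is a partition of $\mathcal I$ into bins that fit.

The minimum defining $\Delta(\mathcal S)$ is attained at a median.
To see this, pair the earliest item with the latest, the second earliest with the second latest, and so on.
Each pair costs at least the difference of its due times.
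At a median, equality holds for all pairs and an unpaired item costs nothing.
Thus $\Delta(\mathcal S)$ is the sum of the $\lfloor|\mathcal S|/2\rfloor$ largest due times in $\mathcal S$ minus the sum of the $\lfloor|\mathcal S|/2\rfloor$ smallest.

For a finite nonempty set $\mathcal V$ of times, let $\delta_i(\mathcal V)=\min_{\tau\in\mathcal V}\delta_i(\tau)$.
Fix an optimal solution and let $\hat{\mathcal V}$ be its set of delivery times.
Each of its $\hat m$ bins costs at most $B$, so $\mathcal V=\hat{\mathcal V}$ satisfies
\begin{equation}
\label{Eq:Budget}
|\mathcal V|\leq\hat m
\qquad\text{and}\qquad
\sum_{i\in\mathcal I}\delta_i(\mathcal V)\leq\hat mB.
\end{equation}
Call $\mathcal H\subseteq\mathcal I$ \emph{heavy} for $\mathcal V$ if $\sum_{i\in\mathcal H}\delta_i(\mathcal V)>B$.
Under \eqref{Eq:Budget}, a family of pairwise disjoint heavy sets has at most $\hat m-1$ members.

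A \emph{run} is a set $\{h,h+1,\ldots,i\}$ of consecutive items.
A solution is \emph{sequential} if its bins can be listed so that no due time in a bin exceeds a due time in a later bin.
The following lemma is not needed for the upper bound; it serves for tightness and for comparing the two algorithms.

\begin{lemma}
\label{Lem:Runs}
Suppose that there are $r$ runs that do not fit, any two of which share at most one item.
Then every sequential solution has at least $r+1$ bins.
\end{lemma}
\begin{proof}
Items with equal due times are interchangeable, so we may assume that the bins are runs.
Each of the $r$ given runs contains a pair $\{i,i+1\}$ that is split between two bins, and these pairs are distinct.
A partition into $m$ runs splits only $m-1$ such pairs.
\end{proof}

\section{Greedy Sequential Algorithm}
\label{Sec:Greedy}

Section~\ref{Sec:Greedy_Description} recalls the greedy algorithm with median-time scheduling from \cite{CLM}.
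Section~\ref{Sec:Greedy_Ratio} bounds the number of bins it uses, and Section~\ref{Sec:Tight} shows that the bound is attained.

\subsection{Algorithm Description}
\label{Sec:Greedy_Description}

Algorithm~\ref{Alg:Greedy} scans the items once and starts a new bin only when the current one cannot take the next item.
A single item always fits, so the output is a sequential solution.
Every set tested is a run, and by Section~\ref{Sec:Prelim} its cost can be read off the prefix sums of the due times in constant time.
The algorithm therefore takes $O(n)$ arithmetic operations after sorting, and $O(n\log n)$ in total.

\begin{algorithm}[h]
\caption{Greedy Algorithm}
\label{Alg:Greedy}
\begin{algorithmic}[1]
\STATE $m\gets1$, $\mathcal S_1\gets\{1\}$
\FOR{$i=2,\ldots,n$}
\IF{$\mathcal S_m\cup\{i\}$ fits}
\STATE $\mathcal S_m\gets\mathcal S_m\cup\{i\}$
\ELSE
\STATE $m\gets m+1$, $\mathcal S_m\gets\{i\}$
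\ENDIF
\ENDFOR
\STATE Deliver each bin at a median of its due times.
\end{algorithmic}
\end{algorithm}

\subsection{Approximability}
\label{Sec:Greedy_Ratio}

Let $f_j$ be the first item of bin $\mathcal S_j$ and let $a_j$ be its due time.
For $j<m$, define the \emph{overflow run}
\[
\mathcal R_j=\mathcal S_j\cup\{f_{j+1}\}=\{f_j,\ldots,f_{j+1}\}.
\]
It does not fit, and its due times lie in $[a_j,a_{j+1}]$.
The overflow runs are pairwise disjoint, except that $\mathcal R_{j-1}$ and $\mathcal R_j$ share the item $f_j$.

\begin{theorem}
\label{Thm:Greedy}
On every instance, the greedy algorithm uses $m\leq2\hat m-1$ bins.
\end{theorem}
\begin{proof}
Label each item with the time in $\hat{\mathcal V}$ nearest to its due time, taking the earlier time in a tie.
The labels are non-decreasing along $1,\ldots,n$, so they change at most $\hat m-1$ times.
Hence at most $\hat m-1$ overflow runs contain two different labels.

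Now let $\mathcal R_j$ be an overflow run whose items all have the same label $c$.
Let $\tau_j$ be the point of $[a_j,a_{j+1}]$ nearest to $c$, and put $\mathcal H_j=\{i\in\mathcal R_j:d_i\neq\tau_j\}$.
For every $i\in\mathcal R_j$, the point $\tau_j$ lies between $d_i$ and $c$.
As $\mathcal R_j$ does not fit,
\[
B<\sum_{i\in\mathcal R_j}\delta_i(\tau_j)
=\sum_{i\in\mathcal H_j}\delta_i(\tau_j)
\leq\sum_{i\in\mathcal H_j}\delta_i(c)
=\sum_{i\in\mathcal H_j}\delta_i(\hat{\mathcal V}),
\]
so $\mathcal H_j$ is heavy for $\hat{\mathcal V}$.

These heavy sets are pairwise disjoint.
Indeed, if $\mathcal H_{j-1}$ and $\mathcal H_j$ are both defined, then both runs have the label $c$ of their shared item $f_j$.
If $c\geq a_j$, then $\tau_{j-1}=a_j$ and $f_j\notin\mathcal H_{j-1}$.
Otherwise, $\tau_j=a_j$ and $f_j\notin\mathcal H_j$.
By \eqref{Eq:Budget}, at most $\hat m-1$ overflow runs therefore have a single label.
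Adding the two counts gives $m-1\leq2(\hat m-1)$.
\end{proof}

\subsection{Tightness}
\label{Sec:Tight}

Tightness is argued in \cite{CLM} from the example at the end of its Section~3.4.
We cannot reuse that example: in the notation of \cite{CLM}, the $k$-bin packing exhibited there covers only $k^2$ of the $k\ell$ items of type $\mathcal A$, where $\ell=2k^2+2$.
The construction below uses geometrically varying gaps and multiplicities instead, in the spirit of the bad instance for early deliveries in \cite[Theorem~3]{CLM}.

\begin{theorem}
\label{Thm:Tight}
For every integer $k\geq1$, there is an instance with $\hat m=k$ on which every sequential solution has at least $2k-1$ bins.
\end{theorem}
\begin{proof}
For $k=1$, take a single item.
For $k\geq2$, put $q=2k$ and $B=(k-1)(q+1)q^{k-1}$, and consider the $2k-1$ times
\[
1,\ 2,\ \ldots,\ k,\ q^2,\ q^3,\ \ldots,\ q^k.
\]
For every two neighbors $x<y$ in this list, create a group of $2p$ items, with $p$ due at $x$ and $p$ due at $y$.
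Take $p=B+1$ if $y\leq k$ (a \emph{short} group), and $p=kq^{k-s}$ if $y=q^s$ (a \emph{long} group).
In a long group, $k\leq x\leq q^{s-1}$.

Listing the groups from left to right sorts the items, so the groups are $2k-2$ disjoint runs.
The minimum cost of a group is $p(y-x)$.
This is $B+1$ for a short group, and at least $k(q-1)q^{k-1}=B+q^{k-1}$ for a long group.
No group fits, so by Lemma~\ref{Lem:Runs} every sequential solution has at least $2k-1$ bins.

On the other hand, deliver one bin at each of the times $1,\ldots,k$.
Put every item of a short group in the bin delivered at its due time, at no cost.
From the long group with $y=q^s$, give each bin $q^{k-s}$ items due at $x$ and $q^{k-s}$ items due at $y$.
They add at most $q^{k-s}(q^{s-1}+q^s)=(q+1)q^{k-1}$ to its cost.
There are $k-1$ long groups, so each bin costs at most $B$, and $\hat m\leq k$.
Since the greedy solution is sequential, Theorem~\ref{Thm:Greedy} gives $2k-1\leq2\hat m-1$, and so $\hat m=k$.
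\end{proof}

\section{Refined Decoupling Algorithm}
\label{Sec:Decoupling}

Theorems~\ref{Thm:Greedy} and~\ref{Thm:Tight} already provide a polynomial-time algorithm with an asymptotically tight ratio of 2.
Because \cite{CLM} states its result for the refined decoupling algorithm, we now verify it for that algorithm too.
The upper bound in this section is the count of \cite[Section~4.4]{CLM}, rephrased with heavy sets.
The lower bounds come from Section~\ref{Sec:Greedy}.

\subsection{Algorithm Description}

For each $k\in\{1,\ldots,n\}$, the algorithm finds a set $\mathcal V$ of $k$ times that minimizes $\sum_i\delta_i(\mathcal V)$ subject to $\delta_i(\mathcal V)\leq B$ for all $i$, if such a set exists.
The method used to find $\mathcal V$ plays no role here.
Every item joins the \emph{cluster} of a nearest time in $\mathcal V$, and the cluster of $\tau\in\mathcal V$ is packed as follows.
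\begin{enumerate}
\item Scan its items with $d_i\leq\tau$ from the earliest to the latest.
Whenever the scanned but unpacked items have total distance more than $B$ from $\tau$, put them in one bin, delivered at the due time of the item scanned last.
Treat the items with $d_i>\tau$ symmetrically, from the latest to the earliest.
\item Deliver any remaining items at $\tau$.
Use one bin if their total distance from $\tau$ is at most $B$, and otherwise one bin for each side.
\end{enumerate}
The output is the packing with the fewest bins over all $k$.

\subsection{Approximability}

\begin{theorem}
\label{Thm:Decoupling}
On every instance, the refined decoupling algorithm returns a solution whose number $m'$ of bins satisfies $m\leq m'\leq2\hat m-1$, where $m$ is the number of greedy bins.
For every value of $\hat m$, there is an instance with $m=m'=2\hat m-1$.
Hence both algorithms are $2$-approximate, and this ratio is asymptotically tight for both.
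\end{theorem}
\begin{proof}
In a bin of step~1, the last item costs nothing.
The other items have total distance at most $B$ from $\tau$, and the delivery time is no farther from any of them than $\tau$ is.
The bins of step~2 fit by construction.
The clusters follow one another in time and each is cut into consecutive pieces, so the output is a sequential solution.
Lemma~\ref{Lem:Runs}, applied to the $m-1$ overflow runs, gives $m'\geq m$.

In iteration $k=\hat m$, the set $\hat{\mathcal V}$, padded to $k$ times if necessary, is a candidate.
The chosen set $\mathcal V$ therefore satisfies \eqref{Eq:Budget}.
Every bin of step~1 is heavy for $\mathcal V$, and so is the union of the two bins of step~2 whenever two are used.
These heavy sets are disjoint, so there are at most $\hat m-1$ of them.
Counting one bin for each leaves at most one bin per cluster, which gives $m'\leq(\hat m-1)+\hat m$.
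On the instances of Theorem~\ref{Thm:Tight}, we have $m\geq2\hat m-1$, so equality holds throughout.
\end{proof}

\section{Concluding Remarks}
\label{Sec:Conclusion}

The factor 2 for container delivery scheduling rests on two properties of an optimal solution: it has at most $\hat m$ delivery times, and its total inventory cost is at most $\hat mB$.
These times are needed only in the analysis, so an algorithm does not have to compute a substitute for them.

Theorem~\ref{Thm:Tight} concerns sequential solutions and is not a hardness result.
It shows that an algorithm with a ratio below 2 must sometimes interleave the due times of different bins.
Its instances have exponentially many items in $\hat m$, and it would be interesting to know how the greedy algorithm behaves when $n$ is small relative to $\hat m$.

\appendix
\section{Nomenclature}

\begin{center}
\begin{tabular}{ll}
\toprule
Symbol & Meaning\\
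\midrule
$\mathcal I$, $d_i$, $B$ & Items, due times, and the cost bound per bin.\\
$\delta_i(\tau)$, $\delta_i(\mathcal V)$ & Distance from $d_i$ to $\tau$, and to the nearest time in $\mathcal V$.\\
$\Delta(\mathcal S)$ & Least cost of delivering $\mathcal S$ in one bin.\\
$\hat m$, $\hat{\mathcal V}$ & Number of bins and delivery times of an optimal solution.\\
$m$, $m'$ & Numbers of greedy bins and of refined decoupling bins.\\
$\mathcal S_j$, $f_j$, $a_j$ & Greedy bin $j$, its first item, and that item's due time.\\
$\mathcal R_j$, $\mathcal H_j$ & Overflow run of bin $j$, and the heavy set charged for it.\\
\bottomrule
\end{tabular}
\end{center}

\end{document}
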